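\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}

\title{Global optimization of typical functions:\\ optimal rates across the Sobolev scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
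This paper determines how fast a sequential algorithm can maximize a typical function of a smoothness class, as opposed to the worst one. Typical is meant in the sense of prevalence, so no prior has to be chosen. Algorithms may be randomized and need not certify their output. For every Sobolev space $W^{s,p}$ of continuous functions of $d$ variables, we compute the optimal exponent of the number of evaluations needed to approach an interior maximum. It equals the minimax exponent times an explicit factor $\theta<1$ which has four regimes, and a single parameter-free search attains it in all of them. Faster than polynomial convergence is typical if and only if $p=\infty$, or $s\ge2$ and $s-d/p\ge1$. For Lipschitz functions we go to the next order. Up to logarithms in the exponent, no algorithm has a typical error below $\exp(-n^{2/(d+2)})$ after $n$ evaluations, and LIPO and AdaLIPO reach this limit.
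\end{abstract}

\section{Introduction}

Tuning a simulator or a learning system often amounts to maximizing a nonconvex function whose evaluations are expensive and about which only some smoothness is known. The worst-case theory of this problem is discouraging. With $n$ evaluations in dimension $d$, the minimax error is of order $n^{-1/d}$ for Lipschitz functions and $n^{-(s-d/p)/d}$ on the Sobolev space $W^{s,p}$ (Novak, 1988; Bull, 2011). Malherbe and Vayatis (2017) objected that such lower bounds rest on flat functions with one narrow spike, which say little about practice. They showed that their algorithms LIPO and AdaLIPO converge much faster when the function decreases sharply around its maximum, and they asked what global smoothness brings beyond the local smoothness used by Munos (2011). Their objection raises two questions: (i) what is the best rate that any algorithm can achieve once a negligible set of functions is discarded, and (ii) which algorithms achieve it?

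Our contribution has two parts. First, we answer both questions on the whole Sobolev scale. Spikes turn out to be neither decisive nor negligible: a definite fraction of the minimax exponent survives, and this fraction depends on the global smoothness of the class and not only on its H\"older exponent. Second, for Lipschitz functions, where the fraction is zero, we prove a finer lower bound which holds for every algorithm and which LIPO and AdaLIPO match.

Section \ref{sec:setup} sets up the framework and states two perturbation lemmas. Section \ref{sec:sob} treats Sobolev spaces and Section \ref{sec:lip} treats Lipschitz functions. The proofs are gathered in the Appendix.

\section{Setup and preliminary results}\label{sec:setup}

\subsection{Setup and notations}

{\bf Setup.} Let $\X=[0,1]^d$ and let $f:\X\to\R$ be continuous. An algorithm $A$ selects points $X_1,X_2,\dots$ in $\X$. Each is a measurable function of the exact values observed so far and of a random seed independent of $f$. We set
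\[
\Delta_f(x)=\max_\X f-f(x),\qquad \tau_\eps(A,f)=\inf\{n\ge1:\Delta_f(X_n)\le\eps\}.
\]

\head{Notations.} We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for its balls, $\mu$ for the Lebesgue measure and $\Lip(k)$ for the $k$-Lipschitz functions. If $Q$ is a cube, $3Q$ is the concentric cube of triple side. For $s>0$ and $1\le p\le\infty$, $W^{s,p}$ is the Sobolev--Slobodeckij space on $\X$, with norm $\|\cdot\|$. In particular $W^{1,\infty}$ is the space of Lipschitz functions. We always assume that
\[
\alpha:=s-d/p>0,
\]
so that the functions are continuous. The minimax number of evaluations on the unit ball is then of order $\eps^{-d/\alpha}$. The constants $c,C>0$ may change from line to line and depend only on $d,s,p$ and on the fixed parameters of a construction.

\begin{definition}{\sc (Almost every function)} (Christensen, 1972; Hunt et al., 1992).
A property holds for almost every $f$ in a Banach space $E$ if its exceptions lie in a Borel set $N$ for which there is a random $G$, with values in a compact subset of $E$, such that $\P(f+G\in N)=0$ for every $f\in E$.
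\end{definition}

In finite dimension this is the usual notion of Lebesgue almost everywhere.

\begin{definition}{\sc (Typical exponent)}
The typical exponent $\gamma(s,p)$ is the infimum of the $\gamma>0$ for which some algorithm $A$ has the following property. For almost every $f\in W^{s,p}$, if the maximizers of $f$ are interior to $\X$, then $\tau_\eps(A,f)=O(\eps^{-\gamma})$ almost surely as $\eps\to0$.
\end{definition}

Boundary maxima are set aside because they involve traces of $f$, which lie in other Sobolev spaces. This restriction is not needed in Section \ref{sec:lip}.

\subsection{Preliminary results}

The first lemma is a version of the isolation principle (Mulmuley et al., 1987; Beier and V\"ocking, 2006), proved by the exponential shift used by Kalai and Vempala (2005). For a cube $Q$, let $\psi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ on $Q$ and supported in the interior of $3Q$.

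\begin{lemma}\label{lem:iso}{\sc (Isolation)}
Let $F$ be continuous and $h>0$. Let $\xi_Q$ be independent standard exponential variables indexed by the dyadic cubes of $\X$ of a given side, and $F'=F+h\sum_Q\xi_Q\psi_Q$. The expected number of these cubes which meet $\{\Delta_{F'}\le h\}$ is at most $4^de^2$.
\end{lemma}

The second lemma is the one through which global smoothness will act. It says that, after a random linear tilt, a large near-optimal set is unlikely to contain any point of a small set fixed in advance.

\begin{lemma}\label{lem:tilt}{\sc (Random tilt)}
Let $F$ be continuous, $S\subset\X$ finite, $\eps>0$ and $\delta\in(0,1)$. Let $F_v=F+\ip{v,\cdot}$ with $v$ uniform on $[0,1]^d$. With probability at least $1-(d+1)\delta$, either $\{\Delta_{F_v}\le\eps\}$ does not meet $S$, or its convex hull has volume at most $C\,\#S\,\eps^d\delta^{-d-1}$.
\end{lemma}

\section{Optimization of typical Sobolev functions}\label{sec:sob}

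\subsection{The beam search algorithm}

The algorithm of Figure \ref{fig:beam} is a simplified form of SequOOL (Bartlett et al., 2019). It has no parameter and only compares function values.

\begin{figure}[h]
\centering
\fbox{\parbox{0.9\textwidth}{
For $m=2,4,8,\dots$ run the following round.\\[3pt]
{\bf 1. Initialization:} keep the single cube $\X$.\\[3pt]
{\bf 2. Iterations:} repeat $(\log_2m)^2$ times:\\
\hspace*{1.5em} split each kept cube into $2^d$ cubes and evaluate $f$ at their centers;\\
\hspace*{1.5em} keep the $m$ new cubes with the highest values (all of them if there are fewer).
}}
\caption{Beam search. Ties are broken by a fixed rule.}\label{fig:beam}
\end{figure}

\subsection{Convergence analysis}

Our main result is the following.

\begin{theorem}\label{th:main}{\sc (Typical exponent)}
Let $u=d/(sp)\in[0,1)$. Then $\gamma(s,p)=\theta\cdot d/\alpha$, where
\[
\theta=\begin{cases}u&\text{if }s\le1,\\ \max\{0,\ 1-\alpha,\ (2-s)u\}&\text{if }s>1.\end{cases}
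\]
\end{theorem}

It follows from two matching bounds.

\begin{proposition}\label{prop:up}{\sc (Upper bound)}
For almost every $f\in W^{s,p}$, if $f$ has an interior maximizer, then beam search satisfies $\tau_\eps\le\eps^{-\theta d/\alpha-o(1)}$.
\end{proposition}

\begin{proposition}\label{prop:low}{\sc (Lower bound)}
Let $0<\gamma<\theta d/\alpha$ and let $\mathcal B\subset W^{s,p}$ be bounded. There is a random $f\in W^{s,p}$ such that, for every algorithm $A$ and every $g\in\mathcal B$, with probability at least $1/2$ the maximizers of $f+g$ are interior and
\[
\limsup_{\eps\to0}\ \eps^\gamma\,\tau_\eps(A,f+g)=\infty .
\]
\end{proposition}

The regimes are listed in Table \ref{tab:reg} and can be read as follows. A hard function hides a spike of height $\eps$ in a plateau which must stay flat, to within $\eps$, when an unknown $g$ is added. If $s\le1$, the roughness of $g$ limits the radius of the plateau to $\eps^{1/s}$. If $s>1$, the obstacle is the slope of $g$. One can then settle for a plateau of radius $\eps$. One can also prepare a larger plateau for each possible slope, but each needs its own spike, and all the spikes share one Sobolev norm. Lemma \ref{lem:tilt} shows that this cost cannot be avoided.

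\begin{table}[h]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
{\bf Regime}&{\bf Minimax exponent}&{\bf Typical exponent}\\\midrule
$s\le1$&$d/\alpha$&$d/\alpha-d/s$\\
$s>1$, $\alpha<1$, $sp\le2d$&$d/\alpha$&$d/\alpha-d$\\
$1<s<2$, $sp>2d$&$d/\alpha$&$d^2(2-s)/(s(sp-d))$\\
$s\ge2$, $\alpha\ge1$&$d/\alpha$&$0$\\\bottomrule
\end{tabular}
\caption{Exponent of $1/\eps$ in the optimal number of evaluations on $W^{s,p}$.}\label{tab:reg}
\end{table}

\begin{corollary}{\sc (Dichotomy)}
The typical exponent is always smaller than the minimax exponent. It vanishes if and only if $p=\infty$, or $s\ge2$ and $\alpha\ge1$.
\end{corollary}

\begin{remark}{\sc (Meaning of the lower bounds)}
Our lower bounds state that the functions on which a given algorithm is slow cannot be discarded as negligible. They do not state that almost every function is hard.
\end{remark}

\subsection{Examples}

{\bf Lipschitz on average.} If the gradient is only in $L^p$ with $d<p<\infty$, the minimax error is $n^{-(p-d)/(pd)}$. The optimal typical error is $n^{-(p-d)/d^2+o(1)}$, which is its power $p/d$.

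\head{Mat\'ern kernels.} The Hilbert space of the Mat\'ern kernel of smoothness $\nu$ is $W^{\nu+d/2,2}$, and its minimax error is $n^{-\nu/d}$ (Bull, 2011). For $d\ge2$, the optimal typical error is $n^{-\nu/(d(1-\nu))+o(1)}$ if $\nu<1$, and is smaller than any power of $1/n$ if $\nu\ge1$.

\head{Smoother can be harder.} For $1<s<2$ and $d/(s-1)<p<\infty$, every function of $W^{s,p}$ is Lipschitz. Yet $\gamma(s,p)>0=\gamma(1,\infty)$.

\subsection{Comparison with existing works}

{\bf Rates.} Munos (2011) and Bartlett et al.\ (2019) bound the error in terms of a near-optimality dimension. Malherbe and Vayatis (2017) and de Freitas et al.\ (2012) assume a growth condition at the maximum. Proposition \ref{prop:up} needs no such assumption. For $s<2$, combining the local H\"older exponent $\alpha$ with Lemma \ref{lem:iso} gives the exponent $d/\alpha-d/s$. Theorem \ref{th:main} shows that global smoothness improves on this by a power of $\eps$ whenever $1<s<2$ and $p<\infty$.

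\head{Genericity.} Generic well-posedness of optimization problems is classical (Ioffe and Lucchetti, 2005), but it does not count evaluations. In nonparametric estimation, Fraysse (2013) found that classical estimators converge at exactly the minimax rate on almost every Besov function. Theorem \ref{th:main} shows that optimization behaves differently.

\section{Optimization of typical Lipschitz functions}\label{sec:lip}

Since $\gamma(1,\infty)=0$, one may hope that exponential convergence is typical for Lipschitz functions. This section shows that it is not, whatever the algorithm.

\subsection{The LIPO and AdaLIPO algorithms}

LIPO with constant $k$ draws $X_1$ uniformly on $\X$, and then $X_{t+1}$ uniformly on
\[
\X_{k,t}=\Big\{x\in\X:\ \min_{i\le t}\big(f(X_i)+k|x-X_i|\big)\ge\max_{i\le t}f(X_i)\Big\}.
\]
AdaLIPO draws $X_{t+1}$ uniformly on $\X$ with a fixed probability in $(0,1)$, and otherwise uniformly on $\X_{\hat k_t,t}$. Here $\hat k_t$ is the largest observed slope, rounded up to a geometric grid. We control both algorithms by the integral of Hansen et al.\ (1991) and Bachoc et al.\ (2021),
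\[
I_f(\eps)=\int_\X(\Delta_f(x)+\eps)^{-d}\,dx .
\]

\begin{lemma}\label{lem:lipo}{\sc (Cost of LIPO)}
Let $f\in\Lip(k)$. In any algorithm, call step $t+1$ a LIPO step if the algorithm decides to draw $X_{t+1}$ uniformly on $\X_{k,t}$. The expected number of LIPO steps up to time $\tau_\eps$ is at most $2(10k\sqrt d)^dI_f(\eps)$.
\end{lemma}

\subsection{Convergence analysis}

We start with the lower bound. The algorithm may depend on $g$.

\begin{theorem}\label{th:liplow}{\sc (Lower bound)}
There is $c=c(d)>0$ such that, for every $0<\sigma\le c$, some random $f\in\Lip(1)$ has the following property. For every algorithm $A$, every $g\in\Lip(\sigma)$ and every $0<\eps\le c\sigma$, with probability at least $3/4$,
\[
\tau_\eps(A,f+g)\ \ge\ c\,\frac{\sigma^{-d}L^{1+d/2}}{\ln^{1+3d/2}(L/\sigma)},\qquad L=\ln(\sigma/\eps).
\]
\end{theorem}

The term $d/2$ has a simple origin. Along the path to the maximizer, the slopes of $g$ at successive scales form a bounded martingale. Over $L$ scales most increments are therefore at most of order $\sigma/\sqrt L$, which leaves about $(\sqrt L/\sigma)^d$ places to hide a spike at each scale. The next result shows that the bound is sharp.

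\begin{proposition}\label{prop:pert}{\sc (Matching perturbation)}
For $\sigma>0$, an integer $J\ge2$ and $\delta\in(0,1/2)$, there is a random $G\in\Lip(\sigma)$ with $0\le G\le\sigma$ such that, for every continuous $f$, with probability at least $1-\delta$,
\[
I_{f+G}(\sigma2^{-J})\le C\delta^{-1}\sigma^{-d}J^{1+d/2}\ln^d(J/\delta).
\]
\end{proposition}

\begin{theorem}\label{th:lip}{\sc (Optimal typical rate)}
Let $e_n=\min_{i\le n}\Delta_f(X_i)$.
\begin{enumerate}
\item No algorithm satisfies $\P\big(e_n\le\exp(-n^{2/(d+2)}\ln^3n)\big)\to1$ for almost every Lipschitz $f$.
\item For almost every Lipschitz $f$, AdaLIPO and LIPO with any valid constant satisfy, almost surely, $e_n\le\exp(-n^{2/(d+2)}/\ln^6n)$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{remark}{\sc (Smoothed complexity)}
In the spirit of Spielman and Teng (2004), let an adversary choose $f\in\Lip(1)$, which is then perturbed by a random element of $\Lip(\sigma)$. By Lemma \ref{lem:lipo}, Theorem \ref{th:liplow} and Proposition \ref{prop:pert}, the median cost under the most favorable perturbation law is $\sigma^{-d}L^{1+d/2}$, up to powers of $\ln(L/\sigma)$.
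\end{remark}

\subsection{Comparison with previous works}

The integral $I_f$ governs the cost of \emph{certifying} an approximate maximum (Bouttier et al., 2020; Bachoc et al., 2021; Zhao, 2026). Those lower bounds do not apply to an algorithm which only has to find a good point. As Bouttier et al.\ observe, no single function is hard for all such algorithms. Theorems \ref{th:main} and \ref{th:liplow} give lower bounds in this setting without returning to the worst case. Faster than polynomial rates were known for the one-dimensional Brownian prior (Calvin et al., 2017; Grill et al., 2018). Smoothed complexity in continuous optimization has recently been studied by Cortild and Cartis (2026).

The hard function of Theorem \ref{th:liplow} is built from a cascade of Ruelle (1987). Its martingale is a discrete analogue of the one attached to the Parisi equation (Auffinger and Chen, 2015). That a Lipschitz function is nearly affine at most scales goes back to Dorronsoro (1985).

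\section{Conclusion}

We determined the optimal exponent of global optimization for almost every function of every Sobolev space, and the optimal stretched exponential rate for almost every Lipschitz function. We have not determined the subpolynomial factors in Theorem \ref{th:main}, the powers of $\ln n$ in Theorem \ref{th:lip}, or the best dependence of the constants on the dimension.

\appendix

\section{Preliminary results}

We use three standard facts. Sobolev functions are extended to $\R^d$ by a bounded extension operator, and $\osc_g(x,r)$ is the uniform distance on $B(x,r)$ from $g$ to the affine functions.

\begin{itemize}
\item[(S1)] If $s'<s\le2$, then $\|\osc_g(\cdot,r)\|_{L^p}\le C\|g\|r^{s'}$ for $r\le1$ (Triebel, 1992, Section 3.5.1).
\item[(S2)] If $0<s'<\min(s,2)$ and $s'\ne1$, there is a function $m_g$ with $\int_\X m_g\le C\|g\|$ such that
\[
|g(y)-P_x(y)|\le m_g(x)|y-x|^{s'}\qquad\text{for }|y-x|\le1.
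\]
Here $P_x=g(x)$ if $s'<1$. If $s'>1$, $P_x$ is the first-order Taylor polynomial, and $|\nabla g(x)|\le m_g(x)$.
\item[(S3)] Consider $N$ functions $\phi_i((\cdot-x_i)/r)$ with disjoint supports and $r\le1$. If the $\phi_i$ are supported in a fixed ball and their derivatives of orders $0$ to $\lfloor s\rfloor+1$ are bounded by $h$, the sum has norm at most $ChN^{1/p}r^{-\alpha}$.
\end{itemize}
For (S2), take $m_g(x)=C(\|g\|_\infty+\sum_{j\ge0}2^{js'}\osc_g(x,2^{-j}))$, telescope the best affine approximations, and use (S1), after a Sobolev embedding if $s>2$. Fact (S3) follows by interpolation between $L^p$ and $W^{\lfloor s\rfloor+1,p}$.

\head{Proof of Lemma \ref{lem:iso}.}
If $Q$ meets $\{\Delta_{F'}\le h\}$, then after $\xi_Q$ is increased by $2$ all maximizers lie in $3Q$. The density of $\xi_Q+2$ is at most $e^2$ times that of $\xi_Q$. Hence
\[
\P(Q\text{ meets }\{\Delta_{F'}\le h\})\le e^2\,\P(\arg\max F'\subset3Q).
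\]
Sum over $Q$, noting that a point lies in at most $4^d$ cubes $3Q$. \hfill$\Box$

\head{Proof of Lemma \ref{lem:tilt}.}
For $x\in S$, let $K_x$ be the set of $v\in[0,1]^d$ such that $F_v(x)\ge F_v(y)$ for all $y\in S$ and $F_v(x)\ge F_v(y)-\eps$ for all $y\in\X$. These sets are convex and overlap in null sets. Their union is the event that $\{\Delta_{F_v}\le\eps\}$ meets $S$. Those of volume less than $\delta/\#S$ have total volume at most $\delta$, and we discard them.

By John's theorem, each remaining $K_x$ contains an ellipsoid $z+\mathcal E$, with $\mathcal E$ centered and $\mu(\mathcal E)\ge d^{-d}\delta/\#S$. We discard the part of $K_x$ outside $(1-\delta)K_x+\delta z$, whose relative volume is at most $d\delta$.

If $v\in K_x$ has not been discarded, then $v+\delta w\in K_x$ for every $w\in\mathcal E$. For any $y$ with $\Delta_{F_v}(y)\le\eps$ we thus have
\[
F_{v+\delta w}(y)\le F_{v+\delta w}(x)+\eps\qquad\text{and}\qquad F_v(y)\ge F_v(x)-\eps .
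\]
Subtracting gives $\delta\ip{w,y-x}\le2\eps$. So $y$ lies in $x+(2\eps/\delta)\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. This convex set has volume $C(\eps/\delta)^d/\mu(\mathcal E)$. \hfill$\Box$

\section{Proofs of Section \ref{sec:sob}}

{\bf Proof of Proposition \ref{prop:up}.}
The exceptional set is Borel, so it suffices to construct $G$.

\step{Step 1: the perturbation.} Let $G=G'+\ip{v,\cdot}$ with $v$ uniform on $[0,1]^d$. If $s\ge2$, take $G'=0$. If $s<2$, take
\[
G'=\sum_{j\ge1}j^{-3}2^{-js}\sum_{Q\text{ of side }2^{-j}}\xi_Q\psi_Q,
\]
with standard exponential $\xi_Q$, all variables being independent. By (S3), applied to $3^d$ subfamilies, the $j$-th term has norm at most $Cj^{-3}\max_Q\xi_Q$. The bound $\max_Q\xi_Q\le(d+2)j$ fails with probability at most $e^{-2j}$. So the series converges almost surely, and with positive probability this bound holds for all $j$, in which case $G$ lies in a fixed compact set. Conditioning on this event preserves almost sure statements. It is therefore enough to prove the claim almost surely for $f+G$, with $f$ fixed and $G$ unconditioned.

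From now on we may assume $s\le2$ and $p<\infty$. Indeed, if $s\ge2$, then $W^{s,p}\subset W^{2,\bar p}$, where $2-d/\bar p=\alpha$ if $\alpha<2$ and $\bar p=2d$ otherwise, and this leaves $\theta d/\alpha$ unchanged. If $s<2$ and $p=\infty$, we use $W^{s,\infty}\subset W^{s,\bar p}$ and let $\bar p\to\infty$, so that $\theta d/\alpha\to0$.

\step{Step 2: few cubes are rough.} Condition on $G'$, and set $F=f+G'$ and $\Delta=\Delta_{F_v}$. Write $a\lessapprox b$ if $a\le r^{-o(1)}b$ as the dyadic side $r$ tends to $0$. For a dyadic cube $Q$ of side $r$, let $\osc(Q)$ be the uniform distance on $3Q$ from $F$ to the affine functions. It is the same for $F_v$. Since $\osc(Q)\le\osc_F(x,2\sqrt d\,r)$ for $x\in Q$, (S1) gives $\sum_Q\osc(Q)^p\lessapprox r^{\alpha p}$.

For $\eps\in\{2^ir^s:i\ge0\}$, let $S(r,\eps)$ be the set of centers of the cubes with $\max(\osc(Q),r^s)\in(\eps/2,\eps]$. Then $\#S(r,\eps)\lessapprox r^{\alpha p}\eps^{-p}$. The set is empty unless $\eps\lessapprox r^\alpha$, so only $O(\ln(1/r))$ values of $\eps$ occur. Apply Lemma \ref{lem:tilt} to each $S(r,\eps)$ at level $C_1\eps$, with $C_1=2d+2$ and $\delta=\ln^{-3}(1/r)$. By the Borel--Cantelli lemma, almost surely all its conclusions hold for small $r$.

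\step{Step 3: the rank of the optimal cube.} Let $x^\star$ be an interior maximizer of $F_v$, and let $Q_r\ni x^\star$ be nested dyadic cubes. Let $\eps_r$ be such that the center of $Q_r$ is in $S(r,\eps_r)$. For small $r$ we have $3Q_r\subset\X$, and on this cube $F_v$ is within $\eps_r$ of an affine function. Moving from $x^\star$ by $\pm r$ along each axis shows that the partial derivatives of this function are at most $2\eps_r/r$ in absolute value. Hence $\Delta\le C_1\eps_r$ on $Q_r$.

Let $n_r$ be the number of centers $y$ of cubes of side $r$ with $\Delta(y)\le C_1\eps_r$. The cubes $(y+Q_r)/2$ have disjoint interiors and lie in the convex hull of $\{\Delta\le C_1\eps_r\}$. Step 2 therefore gives
\begin{equation}\label{eq:n1}
n_r\lessapprox r^{\alpha p-d}\eps_r^{\,d-p}.
\end{equation}
If $s<2$, apply Lemma \ref{lem:iso} to each term of $G'$, conditionally on everything else. By Markov's inequality and Borel--Cantelli, for large $j$ the set $\{\Delta\le j^{-3}2^{-js}\}$ meets at most $j^2$ cubes of side $2^{-j}$. Take the largest $j$ with $j^{-3}2^{-js}\ge C_1\eps_r$. Since $\eps_r^{1/s}\ge r$, we get
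\begin{equation}\label{eq:n2}
n_r\lessapprox(\eps_r^{1/s}/r)^d .
\end{equation}
Write $r=\eps_r^t$, so that $1/s\le t\le1/\alpha+o(1)$. The exponents of $1/\eps_r$ in \eqref{eq:n2} and \eqref{eq:n1} are respectively
\[
a(t)=d(t-1/s),\qquad b(t)=(2d-sp)t+p-d .
\]
\begin{itemize}
\item If $s\le1$, we use $a(1/\alpha)=ud/\alpha$.
\item If $s>1$ and $sp\le2d$, then $b$ is nondecreasing and $b(1/\alpha)=(1-\alpha)d/\alpha$.
\item If $1<s<2$ and $sp>2d$, then $a$ increases and $b$ decreases. They cross at $t=(p-d+d/s)/(\alpha p)$ with value $(2-s)ud/\alpha$.
\item If $s=2$ and $sp>2d$, then $b(t)\le b(1/2)=0$.
\end{itemize}
In all cases, for each $\gamma>\theta d/\alpha$, we have $n_r\le\eps_r^{-\gamma}$ for small $r$.

\step{Step 4: the algorithm.} Consider a round with $m$ large. No cube of side $r\ge m^{-1/d}$ is dropped. If some $Q_r$ is dropped, then its center has been evaluated and $m$ other centers are at least as good. So $m<n_r\le\eps_r^{-\gamma}$, and the error is at most $C_1m^{-1/\gamma}$. Otherwise the error is at most $C_1\eps_r\lessapprox r^\alpha$ with $r=2^{-(\log_2m)^2}$, which is smaller. The rounds up to $m$ use $O(m\ln^2m)$ evaluations. \hfill$\Box$

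\head{Proof of Proposition \ref{prop:low}.}
Multiplying all values by a constant turns an algorithm into an algorithm. So it suffices to treat the $g$ with $\|g\|\le\delta_0$, where $\delta_0>0$ is chosen after $f$.

\step{Step 1: the common scheme.} Let $\psi$ be smooth, with values in $[0,1]$, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Let $y_{-1},y_0,y_1,\dots$ be independent and uniform on $B(0,1)$. We build a tree with deterministic radii $R_j$, where $R_0\le1/8$. A node of generation $j$ has a center $c$, and we call $B(c,2R_j)$ its ball. The balls of one generation are disjoint, and the balls of the children of a node lie in $B(c,R_j)$.

The root has center $c_0=(\frac12,\dots,\frac12)+y_{-1}/8$. The offsets from generation $j$ to generation $j+1$ depend only on $y_j$. Thus every center has a density bounded by $C$. We set
\[
f_0=\psi((\cdot-c_0)/R_0),\qquad f_{j+1}=f_j+\phi_j,\qquad f=\lim_jf_j,
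\]
where $\phi_j\ge0$ depends on $y_{-1},\dots,y_j$ and vanishes outside the balls of generation $j+1$. For small $\delta_0$, the maximizers of $f+g$ and of each $f_j+g$ lie in the ball of the root, which is interior to $\X$. We shall find numbers $T_j$, decreasing at least geometrically, such that:
\begin{itemize}
\item[(a)] $\sum_j\|\phi_j\|<\infty$;
\item[(b)] given $y_{-1},\dots,y_{j-1}$, any point lies in a ball of generation $j+1$ with probability at most $C(R_{j+1}/R_j)^d$;
\item[(c)] with probability at least $1/2$, $\max(f_{j+1}+g)\ge\max(f_j+g)+T_j$ for all $j$;
\item[(d)] for some $\gamma'>\gamma$ and infinitely many $j$, $(R_j/R_{j+1})^d\ge T_j^{-\gamma'}/C$.
\end{itemize}
These properties suffice. By (b) and Borel--Cantelli, almost surely for large $j$, the first $j^{-2}(R_j/R_{j+1})^d$ queries of $A$ on $f_j+g$ miss the balls of generation $j+1$. Since $f=f_j$ outside these balls, they are also the first queries of $A$ on $f+g$. By (c), their error is at least $T_j$. Taking $\eps=T_j/2$ and using (d) concludes.

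As $\gamma<\theta d/\alpha$, one of the next two steps applies.

\step{Step 2: the case $\gamma<d/\alpha-d/\min(s,1)$.} Choose $\alpha<\alpha'<s_1<s'<\min(s,1)$ with $\gamma':=d/\alpha'-d/s_1>\gamma$. Each node has one child, and
\[
R_{j+1}=R_j^{s_1/\alpha'},\quad c_{j+1}=c_j+R_jy_j/2,\quad T_j=R_j^{s_1},\quad \phi_j=3T_j\,\psi((\cdot-c_{j+1})/R_{j+1}).
\]
We take $R_0$ so small that $R_{j+1}\le R_j/4$. Properties (b) and (d) are immediate, and (S3) gives $\|\phi_j\|\le CR_{j+1}^{\alpha'-\alpha}$, hence (a).

By (S2) and Markov's inequality, $|g-g(c_j)|\le T_j$ on $B(c_j,2R_j)$ except with probability $C\delta_0R_j^{s'-s_1}$. These probabilities sum to at most $1/2$ for small $\delta_0$. Suppose that no exception occurs, and let $M_j=(f_j+g)(c_j)$. Then $f_j+g\le M_j+T_j$ on $B(c_j,2R_j)$, while $(f_{j+1}+g)(c_{j+1})\ge M_j+2T_j$. By induction on $j\le J$, any maximizer of $f_J+g$ lies in the ball of generation $j$. The same two inequalities at $j=J$ give (c).

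\step{Step 3: the case $1<s<2$, $\gamma<(2-s)ud/\alpha$; construction.} Let $\kappa_0=1/(s-1)>1$ and $\kappa'=(1+\kappa_0-d/p)/\alpha$. Then
\[
\kappa'-\kappa_0=\frac{(\kappa_0-1)d}{\alpha p}>0,\qquad\frac{d(\kappa'-\kappa_0)}{1+\kappa_0}=\frac{(2-s)ud}{\alpha}.
\]
Choose $\kappa\in(\kappa_0,\kappa')$ with $\gamma':=d(\kappa'-\kappa)/(1+\kappa)>\gamma$, and $s'\in(1,s)$ with $\eta:=\kappa(s'-1)-1>0$. Let $D=d+5$, let $K$ be a large integer, and set $b_j=K^{-j}$ and $K'=64D^2K<K^\kappa$.

Put $R_0=1/8$. Let $R_{j+1}=R_j/K'$ if this is at most $R_0b_{j+1}^\kappa$, and $R_{j+1}=R_0b_{j+1}^{\kappa'}$ otherwise. By induction,
\[
R_0b_j^{\kappa'}\le R_j\le R_0b_j^\kappa,\qquad R_{j+1}\le R_j/K' .
\]
The second alternative occurs infinitely often because $K'<K^\kappa$, and when it does $R_j\ge b_j^\kappa/C$. This gives (d) with $T_j=Db_jR_j$.

Set $h_j=R_j/(4DK)$ and $\zeta_j=h_jb_{j+1}$, so that $T_j=4D^2K^2\zeta_j$ and $R_{j+1}\le h_j/(16D)$. Each node also carries a deterministic slope $v$, equal to $0$ at the root. A node $(c,v)$ of generation $j$ has one child for each $w\in\mathcal W=\mathbb Z^d\cap B(0,2DK)$, with
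\[
c_w=c+h_j(w+y_j),\qquad v_w=v+b_{j+1}w .
\]
On the ball of this child, $\phi_j=\psi((\cdot-c_w)/R_{j+1})A_w$, where
\[
A_w(x)=7T_j-\zeta_j|w|^2/2-b_{j+1}\ip{w,x-c_w}\ \in[6T_j,8T_j].
\]
Hence $\sum_{i>j}\sup\phi_i\le16T_{j+1}\le\zeta_j$. By induction, $f_j$ equals an affine function of gradient $-v$ on $B(c,R_j)$ and lies below that function on $B(c,2R_j)$. A point lies in at most one ball of generation $j$, so (b) follows from a union bound over $\mathcal W$. Since $\#\mathcal W\le(5DK)^d$, (S3) gives
\[
\|\phi_j\|\le CT_j(\#\mathcal W)^{(j+1)/p}R_{j+1}^{-\alpha}\le C\big((5D)^{d/p}K^{-(\kappa-\kappa_0)}\big)^j,
\]
and (a) holds for large $K$. It remains to prove (c).

\step{Step 4: good nodes.} Take $m_g$ from (S2), and let $\Lambda_j=c_1K^{j\eta}$, so that $\Lambda_jR_j^{s'-1}\le c_1b_j$. For $c_1\le1$ small enough, depending on $K$, two facts hold.
\begin{itemize}
\item If $m_g(c)\le\Lambda_j$, then $|g-P_c|\le\zeta_j$ on $B(c,2R_j)$.
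\item If $m_g(c),m_g(c')\le\Lambda_{j+1}$ and $|c-c'|\le2R_j$, then $|\nabla g(c)-\nabla g(c')|\le b_{j+1}$. This follows by comparing $P_c$ and $P_{c'}$ on $B(c,R_j)$.
\end{itemize}
Call a node $(c,v)$ of generation $j$ \emph{good} if $m_g(c)\le\Lambda_j$ and $|\nabla g(c)-v|\le Db_j$. Let $\Omega$ be the event that the root is good and that, for all $j$, every child of a good node of generation $j$ has $m_g(c_w)\le\Lambda_{j+1}$. We show that $\P(\Omega)\ge1/2$.

The root is good except with probability $C\delta_0$. For a node $\nu$ of generation $j$ with slope $v_\nu$, let $Z_\nu$ be the deterministic set of $x\in\X$ such that $m_g(x)>\Lambda_{j+1}$ and some $c$ with $|c-x|<R_j$ satisfies $m_g(c)\le\Lambda_j$ and $|\nabla g(c)-v_\nu|\le Db_j$. If $\Omega$ fails at $\nu$, the center of one of its children lies in $Z_\nu$.

If $Z_\nu$ meets $Z_{\nu'}$, then $|v_\nu-v_{\nu'}|\le3Db_j$. The ancestor of $\nu'$ in generation $i$ has its slope in $b_i\mathbb Z^d$ and within $4Db_i$ of $v_{\nu'}$, hence within $7Db_i$ of $v_\nu$. These slopes determine $\nu'$, so a point lies in at most $(15D)^{dj}$ sets $Z_\nu$. Therefore $\Omega$ fails in generation $j$ with probability at most
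\[
C\,\#\mathcal W\sum_\nu\mu(Z_\nu)\le C(15D)^{dj}\mu\{x\in\X:m_g(x)>\Lambda_{j+1}\}\le C\delta_0\big((15D)^dK^{-\eta}\big)^j .
\]
Choosing $K$ large and then $\delta_0$ small gives $\P(\Omega)\ge1/2$.

\step{Step 5: the maximizer selects the right slope.} Assume $\Omega$. Let $(c,v)$ be a good node of generation $j$, and write $M=(f_j+g)(c)$ and $\nabla g(c)-v=b_{j+1}z$, so that $|z|\le DK$. Then
\begin{equation}\label{eq:gain}
f_j+g\le M+3T_j\ \text{ on }B(c,2R_j),\qquad (f_{j+1}+g)(c_w)\ge M+4T_j\ \text{ for all }w .
\end{equation}
Let $J>j$ and let $x\in B(c,2R_j)$ maximize $f_J+g$. By \eqref{eq:gain}, $x$ lies in the ball of some child $w$. For any $w'$ and $x'$,
\[
M+b_{j+1}\ip{z,x'-c}+A_{w'}(x')=M'-\zeta_j|w'-z|^2/2+b_{j+1}\ip{z-w',x'-c_{w'}},
\]
where $M'$ depends on neither. Let $w_0\in\mathcal W$ be a lattice point nearest to $z$. We obtain
\[
M'-\zeta_jd/8-\zeta_j\le(f_J+g)(c_{w_0})\le(f_J+g)(x)\le M'-\zeta_j|w-z|^2/2+\zeta_j|w-z|+2\zeta_j .
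\]
Hence $|w-z|\le1+\sqrt{7+d/4}\le D-1$, that is, $|\nabla g(c)-v_w|\le(D-1)b_{j+1}$. On $\Omega$ we have $m_g(c_w)\le\Lambda_{j+1}$, so the second fact of Step 4 shows that the child $w$ is good.

By induction, every maximizer of $f_J+g$ lies in the ball of a good node of generation $J$. Applying \eqref{eq:gain} to this node gives (c). \hfill$\Box$

\head{Proof of Theorem \ref{th:main}.}
Proposition \ref{prop:up} gives $\gamma(s,p)\le\theta d/\alpha$. Suppose that some $A$ achieves an exponent $\gamma<\theta d/\alpha$ on almost every function, with witness $G$. Apply Proposition \ref{prop:low} to a compact set containing the values of $G$, with $f$ independent of $G$. Conditioning on $G$ shows that, with probability at least $1/2$, the maximizers of $f+G$ are interior and $\tau_\eps\ne O(\eps^{-\gamma})$. Conditioning on $f$ shows that this probability is $0$, a contradiction. \hfill$\Box$

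\section{Proofs of Section \ref{sec:lip}}

In this section the constants depend only on $d$.

\head{Proof of Lemma \ref{lem:lipo}.}
Write $\Delta=\Delta_f$, $e_t=\min_{i\le t}\Delta(X_i)$ and $V(h)=\mu\{\Delta\le h\}$. A point $x$ is in $\X_{k,t}$ if and only if $k|x-X_i|\ge\Delta(X_i)-e_t$ for all $i\le t$. In particular $\X_{k,t}\supset\{\Delta\le e_t\}$. We use that $\mu(B(x,r)\cap\X)\ge(r/\sqrt d)^d$ for $x\in\X$ and $r\le\sqrt d$. Call a LIPO step $t+1\le\tau_\eps$ \emph{far} if $\Delta(X_{t+1})>2e_t$, and \emph{near} otherwise.

For far steps $i<j$ we have $k|X_i-X_j|>\Delta(X_i)/2$, hence $\Delta(X_i)+\Delta(X_j)<5k|X_i-X_j|$. The balls $B(X_i,\Delta(X_i)/(5k))$ are thus disjoint, and $\Delta+\eps\le2\Delta(X_i)$ on the $i$-th one. Each contributes at least $(10k\sqrt d)^{-d}$ to $I_f(\eps)$. So there are at most $(10k\sqrt d)^dI_f(\eps)$ far steps.

Let $h=2^j\eps<k\sqrt d$ with $j\ge0$. While $e_t\in(h,2h]$, a LIPO step is near with conditional probability at most $V(4h)/\mu(\X_{k,t})$. It lands in $\{\Delta\le h\}$ with conditional probability $V(h)/\mu(\X_{k,t})$, and this happens at most once. The expected number of near steps in this phase is therefore at most $V(4h)/V(h)\le(k\sqrt d/h)^dV(4h)$. Finally,
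\[
\sum_{j\ge0}(2^j\eps)^{-d}V(2^{j+2}\eps)\le2\int_\X\max(\eps,\Delta/4)^{-d}\le2\cdot5^dI_f(\eps).
\]
Adding the two counts gives the result. \hfill$\Box$

\medskip
The lower bound uses a classical property of Poisson processes.

\begin{lemma}\label{lem:gumbel}
Let $(u_i,\xi_i)$ be a Poisson process of intensity $\beta e^{-\beta u}du\otimes Q$, where $Q$ is a probability, and let $Z=\int e^{\beta\phi}dQ\in(0,\infty)$. Rank the points by their values $v_i=u_i+\phi(\xi_i)$, so that $v_{(1)}>v_{(2)}>\cdots$. The ranked marks are i.i.d.\ with law $e^{\beta\phi}Q/Z$ and independent of the ranked values. Moreover $\beta(v_{(1)}-v_{(2)})$ is standard exponential, and $\E e^{a\beta v_{(1)}}=\Gamma(1-a)Z^a$ for $0\le a<1$.
\end{lemma}

\begin{proof}
By the mapping theorem, $(v_i,\xi_i)$ is Poisson with the product intensity $Z\beta e^{-\beta v}dv\otimes e^{\beta\phi}Q/Z$. In particular the $Ze^{-\beta v_{(i)}}$ are the arrival times of a unit Poisson process.
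\end{proof}

\noindent{\bf Proof of Theorem \ref{th:liplow}.}
Throughout, $\sigma\le1/2$ is small enough in terms of $d$, and $g$ is extended to a $\sigma$-Lipschitz function on $\R^d$. We let $N$ be a standard Gaussian vector and use $\E e^{z|N|}\le e^{z\sqrt d+z^2/2}$ for $z\ge0$. For $t\ge1$, set
\[
\lambda_t=\sqrt t/\sigma,\qquad\beta_1=4(5\sqrt d+3)/\sigma,\qquad\beta_t=\lambda_t^2\beta_{t-1},\qquad\rho_t=\lambda_t/\beta_t .
\]

\step{Step 1: the random function.} The root of a tree of stage $t$ has children labelled by a Poisson process $(u_i,y_i)$ of intensity $\beta_te^{-\beta_tu}du\otimes\mathcal N(0,\rho_t^2I)$. Each child is the root of an independent tree $\T^i$ of stage $t+1$. A ray from the root is \emph{admissible} if it eventually always takes the child with the largest $u$. Along such a ray, the sums $U$ and $Y$ of the labels converge almost surely. Taking suprema over admissible rays, define
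\[
F_\T(x)=\sup(U-|x-Y|),\qquad F^+_\T=\sup(U+|Y|),\qquad F^-_\T=F_\T(0).
\]
Then $F^-_\T-|x|\le F_\T(x)\le F^+_\T-|x|$ and $F_\T(x)=\sup_i(u_i+F_{\T^i}(x-y_i))$. We claim that, for a tree of stage $t$,
\begin{equation}\label{eq:mom}
\E e^{\beta_{t-1}F^-_\T}\ge e^{-\sqrt d},\qquad\E e^{\beta_{t-1}F^+_\T}\le e^{2\sqrt d}.
\end{equation}
Consider first the ray which always takes the largest $u$. Its sums $U$ and $Y$ are independent, and $\beta_{t-1}Y$ is centered Gaussian with covariance at most $I$. Since $0\le\ln\Gamma(1-a)\le a$ on $[0,1/4]$,
\[
\E e^{\beta_{t-1}U}=\prod_{i\ge t}\Gamma(1-\beta_{t-1}/\beta_i)\in[1,e^{1/3}].
\]
This gives the first bound, and the second one for this single ray. Suppose that the second bound holds, at every stage, for the supremum over rays which take the largest $u$ after $\ell$ steps. By Lemma \ref{lem:gumbel}, the logarithm of the corresponding moment for $\ell+1$ is at most
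\[
\lambda_t^{-2}\big(1+\lambda_t\sqrt d+\lambda_t^2/2+2\sqrt d\big)\le2\sqrt d .
\]
Monotone convergence proves \eqref{eq:mom}. In particular $F_\T$ is finite and $1$-Lipschitz. We take $f=F_\T(\cdot-c_1)$, where $\T$ has stage $1$ and $c_1$ is the center of $\X$.

\step{Step 2: the winning path.} Let $V(\T,c)=\max_{x\in\R^d}(F_\T(x)+g(c+x))$. It is $\sigma$-Lipschitz in $c$, and $V(\T,c)-g(c)\in[F^-_\T,F^+_\T]$. For $\T$ of stage $t$, the function
\[
\Phi_t(c)=\beta_{t-1}^{-1}\ln\E e^{\beta_{t-1}V(\T,c)}
\]
is thus finite and $\sigma$-Lipschitz. Give child $i$ the value $v_i=u_i+V(\T^i,c+y_i)$, so that $V(\T,c)=v_{(1)}$. By Lemma \ref{lem:gumbel}, $\Phi_t(c)=\beta_t^{-1}\ln\E e^{\beta_t\Phi_{t+1}(c+\rho_tN)}$ up to an additive constant. So $\Phi_t$ is smooth and
\begin{equation}\label{eq:mart}
\nabla\Phi_t(c)=\int\nabla\Phi_{t+1}\,dq_{t,c},\qquad q_{t,c}\propto e^{\beta_t\Phi_{t+1}}\,\mathcal N(c,\rho_t^2I).
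\end{equation}
Since $\beta_t\rho_t\sigma=\sqrt t$, for $z\ge0$ we also have
\begin{equation}\label{eq:tail}
q_{t,c}\{x:|x-c|>z\rho_t\}\le e^{-z\sqrt t}\,\frac{\E e^{2\sqrt t|N|}}{\E e^{-\sqrt t|N|}}\le e^{-z\sqrt t+5t\sqrt d}.
\end{equation}

Start at the root, with position $c_1$ and height $h_1=0$. At each stage move to the child of highest value, called the winner, and add its labels to the height and the position. This defines subtrees $\T_t$, positions $c_t$ and heights $h_t$, with $h_t+V(\T_t,c_t)=M:=\max_{\R^d}(f+g)$. Attach to each child at stage $t$ the function $h_t+u_i+F_{\T^i}(\cdot-c_t-y_i)$. Let $W_t$ be the function of the winner, $B_t$ the supremum of the others, and $f_t=\max(B_1,\dots,B_t)$. Then $f=\max(f_t,W_t)$.

Let $\Xi_t$ consist of all the ranked values at stage $t$ and of the ranked marks $(y_i,\T^i)$ of the losers. Let $\mathcal H_t$ be generated by $\Xi_1,\dots,\Xi_t$ and $c_1,\dots,c_t$. The function $f_t$ is $\mathcal H_t$-measurable, because $M$ is the top value at stage $1$, $h_t=M-v_{(1)}$, and the label $u_i$ of a loser can be recovered from its value and mark. We claim that:
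\begin{itemize}
\item[(i)] for $t\ge2$, given $\mathcal H_{t-1}$ and $c_t$, the law of $\T_t$ is the original law of stage $t$ with a density proportional to $e^{\beta_{t-1}V(\T_t,c_t)}$;
\item[(ii)] for $t\ge1$, given $\mathcal H_t$, the position $c_{t+1}$ has law $q_{t,c_t}$.
\end{itemize}
Indeed, the density in (i) depends only on $v_{(1)}$. By Lemma \ref{lem:gumbel}, the mark $(y,\T_{t+1})$ of the winner therefore remains independent of $\Xi_t$, with density proportional to $e^{\beta_tV(\T_{t+1},c_t+y)}$. This gives (ii) at stage $t$ and (i) at stage $t+1$.

The density in (i) has second moment $\Gamma(1-2\lambda_t^{-2})/\Gamma(1-\lambda_t^{-2})^2\le2$. By Cauchy--Schwarz, an event about $(\T,c)$ which has probability at most $\delta$ under the original law, for every $c$, holds for $(\T_t,c_t)$ with probability at most $\sqrt{2\delta}$.

\step{Step 3: the winner is hidden.} Let $\Lambda_t=(d+6)\ln\lambda_t$ and $R_t=(4\Lambda_t+6)/\beta_t$. We show that, under the original law and for any position of the root,
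\begin{equation}\label{eq:hide}
W_t(x)\le B_t(x)\quad\text{whenever }|x-c_{t+1}|\ge R_t,
\end{equation}
except with probability $C\lambda_t^{-6}$. Drop the index $t$, place the root at the origin, and multiply lengths and heights by $\beta$. Then the $y_i$ have variance $\lambda^2$, and $R=4\Lambda+6$.

Let $\varpi(y)=|y|^2/(2\lambda^2)$ and $u_i^\pm=u_i+F^\pm_{\T^i}$. For each sign, the points $(u_i^\pm+\varpi(y_i),y_i)$ form a Poisson process of intensity $Z^\pm(2\pi\lambda^2)^{-d/2}e^{-u}\,du\,dy$. By \eqref{eq:mom}, $1/C\le Z^-\le Z^+\le C$. Each of the following statements fails with probability at most $C\lambda^{-6}$.
\begin{itemize}
\item Every child with $|y_i|\le\lambda^2$ has $u_i^++\varpi(y_i)\le\Lambda$. The expected number of violations is at most $C\lambda^de^{-\Lambda}$.
\item Every point of $B(0,\lambda^2)$ is within distance $2$ of some $y_i$ with $u_i^-+\varpi(y_i)\ge-\Lambda$. Indeed $C\lambda^{2d}$ unit balls cover $B(0,\lambda^2)$, and each contains no such $y_i$ with probability at most $e^{-\lambda^6/C}$.
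\item The winner, indexed by $*$, has $|y_*|\le\lambda^2/4$. By \eqref{eq:tail} with $z=\lambda/4$, this fails with probability at most $e^{-\lambda/8}$.
\end{itemize}
Suppose that they hold and that $|x-y_*|\ge R$. Take the point of the segment $[y_*,x]$ at distance $R$ from $y_*$, and a child $i$ within distance $2$ of it as in the second statement. This child is a loser since $R>2$. Both $y_i$ and $y_*$ lie in $B(0,\lambda^2/2)$, where $\varpi$ is $\frac12$-Lipschitz. Hence
\begin{align*}
u_i^--|x-y_i|&\ge-\Lambda-\varpi(y_*)-(R+2)/2-(|x-y_*|-R+2)\\
&=\Lambda-\varpi(y_*)-|x-y_*|\ \ge\ u_*^+-|x-y_*|,
\end{align*}
which proves \eqref{eq:hide}.

Let $\Omega$ be the event that $|c_2-c_1|\le1/4$ and that, at every stage $t$ of the winning path, \eqref{eq:hide} holds and $v_{(1)}-v_{(2)}>\eps_t:=10^{-4}t^{-4}/\beta_t$. By \eqref{eq:tail}, Lemma \ref{lem:gumbel} and Step 2,
\[
\P(\Omega^c)\le e^{-3}+\sum_{t\ge1}\big(C\lambda_t^{-3}+\sqrt2\,10^{-2}t^{-2}\big)\le1/10 .
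\]
On $\Omega$ we have $f_t+g<M-\eps_t$ everywhere. Moreover $M$ is attained in $B(c_2,R_1)$, which lies in $\X$ for small $\sigma$.

\step{Step 4: the winner is unpredictable.} By \eqref{eq:mart} and (ii), $m_t=\nabla\Phi_t(c_t)$ is an $(\mathcal H_t)$-martingale bounded by $\sigma$. So $\sum_t\E|m_{t+1}-m_t|^2\le\sigma^2$. Let $\nu_t=\mathcal N(c_t+\beta_t\rho_t^2m_t,\rho_t^2I)$. The gradient of $\ln(dq_{t,c_t}/d\nu_t)$ is $\beta_t(\nabla\Phi_{t+1}-m_t)$. The logarithmic Sobolev inequality of Gross (1975) states that $\mathrm{KL}(q\|\nu_t)\le\frac{\rho_t^2}2\int|\nabla\ln(dq/d\nu_t)|^2dq$. It gives
\[
K_t:=\mathrm{KL}(q_{t,c_t}\|\nu_t)\le\frac{\lambda_t^2}2\,\E\big[|m_{t+1}-m_t|^2\mid\mathcal H_t\big],\qquad\text{hence}\qquad\sum_{t\le T}\E K_t\le\frac T2 .
\]
Let $n_t=\lfloor e^{-100}(\rho_t/R_t)^d\rfloor\ge(\lambda_t/\ln\lambda_t)^d/C$. Let $S$ be a union of $n_t$ balls of radius $R_t$ with $\mathcal H_t$-measurable centers. Then $\nu_t(S)\le n_t(R_t/\rho_t)^d\le e^{-100}$. Since $\mathrm{KL}(q\|\nu)\ge q(S)\ln(1/\nu(S))-\ln2$,
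\begin{equation}\label{eq:guess}
\P(c_{t+1}\in S\mid\mathcal H_t)\le(K_t+\ln2)/100 .
\end{equation}

\step{Step 5: the costs of the stages add up.} Fix the seed of $A$. Let $x^t_1,x^t_2,\dots$ be its queries on $f_t+g$, which are $\mathcal H_t$-measurable. Set $i_0=1$ and
\[
i_t=\inf\{i\ge i_{t-1}:|x^t_i-c_{t+1}|<R_t\}.
\]
Let $N_t$ be the first time that $A$, run on $f+g$, queries a point where $f>f_t$. It is nondecreasing in $t$, and the queries up to and including time $N_t$ are the $x^t_i$. On $\Omega$, \eqref{eq:hide} and induction give $i_t\le N_t$. Also on $\Omega$, $N_T\le\tau_\eps$ whenever $\eps\le\eps_T$.

Call stage $t$ \emph{fast} if $i_{t-1}<\infty$ and $i_t<i_{t-1}+n_t$. Since $i_{t-1}$ is $\mathcal H_t$-measurable, \eqref{eq:guess} shows that the expected number of fast stages $t\le T$ is at most $T/80$. With probability at least $19/20$ there are fewer than $T/4$ of them. Therefore, with probability at least $3/4$,
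\[
\tau_\eps\ge i_T\ge\frac T4\min_{T/2<t\le T}n_t\ge\frac{\sigma^{-d}T^{1+d/2}}{C\ln^d(T/\sigma)} .
\]
Finally $\eps_1=\sigma/C$. For $\eps\le\eps_1$, let $T$ be the largest integer with $\eps_T\ge\eps$. Then
\[
T\le\ln(\sigma/\eps_T)\le L\le\ln(\sigma/\eps_{T+1})\le CT\ln(T/\sigma),
\]
so $T\ge L/(C\ln(L/\sigma))$ and the bound follows. \hfill$\Box$

\head{Proof of Proposition \ref{prop:pert}.}
We add $J$ layers of slope about $\sigma/\sqrt J$. Their sum need not be $\sigma$-Lipschitz, but we show that it is so at the maximizer, and this is enough.

\step{Step 1: one layer.} Fix a smooth probability density $\chi$ supported in $B(0,1/2)$. For $a,r>0$ and a locally finite $P\subset\R^d$, set
\[
H_P(x)=a\int\big(r-\mathrm{dist}(x-rz,P)\big)_+\chi(z)\,dz .
\]
This function is smooth, with $0\le H_P\le ar$ and $|\nabla H_P|\le a$, and $\nabla H_P$ is $(C_0a/r)$-Lipschitz for some $C_0\ge1$. The value $H_P(x)$ depends only on $P\cap B(x,2r)$, increases with $P$, and is at least $ar/2$ if $x\in P$. Only the nearest point matters for each $z$, so
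\[
\sum_{y\in P}\big(H_P(x)-H_{P\setminus y}(x)\big)\le ar .
\]
Let $P$ be Poisson of intensity $\lambda=p_0/\mu(B(0,2r))$, with $p_0=2^{-4d-1}$. For a continuous $F$, let $M(P)$ be the maximum of $F+H_P$ on $\X$, attained at a measurably chosen $x^\star=x^\star(P)$. Let $m(y)=\E[M(P\cup y)-M(P)]$. We use the Mecke formula $\E\sum_{y\in P}\phi(y,P)=\lambda\int\E\phi(y,P\cup y)\,dy$ (Last and Penrose, 2017). Since $M(P)-M(P\setminus y)\le H_P(x^\star)-H_{P\setminus y}(x^\star)$, it gives, for continuous $w\ge0$,
\begin{equation}\label{eq:mecke}
\lambda\int wm\le ar\,\E\sup_{B(x^\star,2r)}w .
\end{equation}

\step{Step 2: volumes.} Let $\Delta=\Delta_{F+H_P}$ and $V(h)=\E\mu\{\Delta\le h\}$, and fix $y\in\X$. If $\Delta(y)\le ar/4$ and $P$ misses $B(y,2r)$, then $M(P\cup y)\ge M(P)+ar/4$. This event therefore has probability at most $4m(y)/(ar)$.

Deleting $P\cap B(y,2r)$ changes $\Delta(y)$ by at most $ar$, and what remains is independent of what is deleted. So the event that $\Delta(y)\le ar/4$ and $P$ meets $B(y,2r)$ has probability at most $p_0\P(\Delta(y)\le4ar)$. Integrating over $y$ and using \eqref{eq:mecke} with $w=1$,
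\begin{equation}\label{eq:vol}
V(ar/4)\le4/\lambda+p_0V(4ar).
\end{equation}

\step{Step 3: the slope at the maximizer is nearly centered.} Let $w>0$ be smooth with $|\nabla\ln w|\le\kappa\le1/r$. We claim that
\begin{equation}\label{eq:cent}
\big|\E[w(x^\star)\nabla H_P(x^\star)]\big|\le3e^2\kappa ar\,\E w(x^\star).
\end{equation}
For $y\in P$, let $\partial_y(P)$ be the gradient of $H_P(x)$ with respect to the position of $y$, taken at $x=x^\star(P)$. It exists by dominated convergence, and it vanishes if $|y-x^\star|>2r$. Differentiating under the integral gives $\sum_y\partial_y(P)=-\nabla H_P(x^\star)$ and $\sum_y|\partial_y(P)|\le a$.

The map $y\mapsto M(P\cup y)-M(P)$ is Lipschitz with compact support. At almost every $y$ its gradient is $\partial_y(P\cup y)$, because $y'\mapsto M(P\cup y')-(F+H_{P\cup y'})(x^\star(P\cup y))$ is nonnegative and vanishes at $y$. The Mecke formula and an integration by parts yield
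\[
\E\sum_{y\in P}w(y)\partial_y(P)=-\lambda\int m\nabla w .
\]
By \eqref{eq:mecke}, this has norm at most $e^2\kappa ar\,\E w(x^\star)$. Replacing $w(y)$ by $w(x^\star)$ on the left costs at most $2e^2\kappa ar\,\E w(x^\star)$, which proves \eqref{eq:cent}.

\step{Step 4: many layers.} Let $\tilde G=H_1+\dots+H_J$, where the layers are independent, with the same $a$ and with $r_j=2^{-j}$. Now $x^\star$ and $V$ refer to $f+\tilde G$. Steps 2 and 3 apply to each layer conditionally on the others.

By \eqref{eq:vol}, the numbers $b_j=2^{jd}V(a2^{-j-2})$ satisfy $b_j\le C+b_{j-4}/2$ for $1\le j\le J$, and $b_j\le1$ for $j\le0$. So $V(h)\le\min(1,C(h/a)^d)$ for $h\ge\eps:=a2^{-J}$, and
\begin{equation}\label{eq:EI}
\E I_{f+\tilde G}(\eps)=d\int_0^\infty V(h)(h+\eps)^{-d-1}dh\le CJa^{-d}.
\end{equation}
Let $S_j=\nabla H_1+\dots+\nabla H_j$ and $\vartheta=1/(C_0a\sqrt J)$. For a unit vector $\omega$, let $w_j=\exp(\vartheta\ip{\omega,S_j})$. Then $|\nabla\ln w_{j-1}|\le\vartheta C_0a/r_j\le1/r_j$. By \eqref{eq:cent} and $e^x\le1+x+x^2$ on $[-1,1]$,
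\[
\E w_j(x^\star)\le(1+C/J)\,\E w_{j-1}(x^\star).
\]
Thus $\E w_j(x^\star)\le C$ for all $j\le J$. By Markov's inequality and a union bound over $j$ and the signed coordinate directions, $\max_j|S_j(x^\star)|\le Ca\sqrt J\ln(J/\delta)$ with probability at least $1-\delta/2$.

For $y\in\R^d$, expand to first order at $x^\star$ the layers with $r_j\ge|y-x^\star|$, and bound the others by $ar_j$. This gives
\[
|\tilde G(y)-\tilde G(x^\star)|\le\big(\max_j|S_j(x^\star)|+Ca\big)|y-x^\star| .
\]
With $a=c\sigma/(\sqrt J\ln(J/\delta))$ and $c$ small, the right side is at most $\sigma|y-x^\star|$ on the above event.

\step{Step 5: the Lipschitz envelope.} Let $G(x)=\inf_y(\tilde G(y)+\sigma|x-y|)$. Then $G\in\Lip(\sigma)$ and $0\le G\le\tilde G\le\sigma$. On the above event $G(x^\star)=\tilde G(x^\star)$, so $\Delta_{f+G}\ge\Delta_{f+\tilde G}$ everywhere. We conclude by \eqref{eq:EI}, Markov's inequality and $a\le\sigma$. \hfill$\Box$

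\head{Proof of Theorem \ref{th:lip}.}
(1) Let $\eps_n=\exp(-n^{2/(d+2)}\ln^3n)$. Suppose that $A$ has the stated property, with witness $G$. By compactness, $G\in\Lip(k)$ for some fixed $k>0$. Apply Theorem \ref{th:liplow} with $\sigma=c$, after multiplying all functions by $k/c$. It gives a random Lipschitz $f$, independent of $G$, such that for large $n$ we have $\tau_{\eps_n}(A,f+G)\ge n\ln^2n/C>n$ with probability at least $3/4$. Conditioning on $f$ and using dominated convergence shows that this probability tends to $0$, a contradiction.

(2) For $m\ge2$, let $G_m$ be independent perturbations given by Proposition \ref{prop:pert} with $\sigma=\delta=m^{-2}$ and $J=2^m$. By the Arzel\`a--Ascoli theorem, we can round $G_m$ to a finite subset of $\{g\in\Lip(\sigma):0\le g\le\sigma\}$ with uniform error $\sigma2^{-J}/4$. This multiplies the bound on $I$ by at most $2^d$. The series $G=\sum_mG_m$ then converges in Lipschitz norm and takes its values in a compact set.

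Fix $f$ and apply Proposition \ref{prop:pert} to each $G_m$ conditionally on the others. By Borel--Cantelli, the function $F=f+G$ almost surely satisfies
\[
I_F(2^{-2^m})=O\big(m^{3d+2}2^{m(1+d/2)}\big).
\]
This Borel property therefore holds for almost every Lipschitz $F$. Fix such an $F$, which is not constant. By Lemma \ref{lem:lipo}, Markov's inequality and Borel--Cantelli, the number of LIPO steps needed to reach accuracy $2^{-2^m}$ is almost surely $O(m^{3d+4}2^{m(1+d/2)})$.

For AdaLIPO, the uniform draws are almost surely dense. So $\hat k_t$ is eventually the smallest grid value $k$ with $F\in\Lip(k)$, and LIPO steps for this $k$ have a positive limiting frequency. For both algorithms we obtain, with $L=\ln(1/\eps)$,
\[
\tau_\eps=O\big(L^{1+d/2}\ln^{3d+4}L\big)\quad\text{almost surely}.
\]
For $L=n^{2/(d+2)}/\ln^6n$, the right side is $O(n/\ln^2n)$, which is eventually less than $n$. \hfill$\Box$

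\end{document}
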